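\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\fork}{\operatorname{fork}}
\newcommand{\timer}{\operatorname{timer}}

\title{Truncating Future KL Credit in Off-Policy RLVR:\\
A Renewal Criterion for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy reinforcement learning with verifiable rewards (RLVR) can use one
importance ratio per token if each token is also charged the KL costs of all
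later tokens. This future credit is often truncated, and the effect of
truncation on convergence has been unknown. We determine it for every weighting
of future costs by their distance, for tabular policies and exactly solved
proximal rounds. When the behavior policy may change between rounds, training
reaches perfect reward on every solvable task if and only if the weights form a
\emph{renewal sequence}. Exponential decay qualifies. No finite window longer
than one token does, however it is tapered. Every non-renewal weighting can
drive the reward from nearly one to zero, with arbitrarily small per-token
mismatch. When a round may mix behavior versions, only the full tail and the
absence of future credit remain safe. For sliding windows, the learner's own
checkpoints suffice to cause failure. Replaying two of them can collapse the
reward permanently, and polynomially bounded staleness can delay convergence for
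exponentially many rounds. We give two remedies, adaptive gates and a projection
of the corrected return. Both converge in polynomially many rounds under bounded
staleness, with no condition on importance ratios.
\end{abstract}

\section{Introduction}

Asynchronous RLVR trains a policy on responses that other policies generated.
The exact correction for this mismatch is a product of likelihood ratios over
the whole response, which is too variable to use on long responses.
\citet{bai2026} showed that the ratio of the current token is enough to
preserve the target of a proximal update, provided that the token is charged the
KL costs of every later token. Under their coverage and expressiveness
conditions, the only stationary policy is the Gibbs tilt of the reference,
whichever policies generated the data. Refreshing the reference then drives the
success probability to one.

Their practical method can cut the sum of future costs after $H$ tokens. Some
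of their reported runs use $H=8$ or $H=64$, a finite window beats the full tail
in their ablation, and they close by suggesting that $H$ be chosen adaptively.
Their guarantees cover none of these choices, because the proofs telescope the
costs to the end of the response. We ask which truncations still lead to a
correct policy.

One might expect a window to interpolate between two benign cases, since both
$H=1$ and the full tail converge. It does not. We show that truncated credit
evaluates a token by a \emph{relay}: the learner generates some later positions
and the behavior policy generates the others. The credit weight at distance $j$
plays the role of the probability that the learner has control $j$ positions
later. These numbers come from a probability distribution exactly when they form
a renewal sequence. Otherwise some relay patterns have negative weight. A token
that can lead to a correct answer may then rank below a token that cannot, and
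a changing behavior policy can keep it there forever.

\textbf{Contributions.} We identify the stationary policy for all credit
weights, and the objective that it maximizes for renewal weights
(Theorem~\ref{thm:relay}). Our main result gives necessary and sufficient
conditions for convergence under three sampling regimes
(Theorem~\ref{thm:main}). We then show that every sliding window can fail on the
learner's own checkpoints, permanently under unbounded staleness and for
exponentially long under bounded staleness (Theorem~\ref{thm:own}). Finally, we
prove polynomial convergence for two modified credit rules, one of which permits
an arbitrary history-dependent choice of where credit stops
(Theorem~\ref{thm:safe}). All results concern exact population rounds with
tabular logits. They do not cover sampling noise, shared parameters, group
normalization, or active clipping of individual costs.

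\section{Related Work}

\paragraph{Proximal off-policy updates.}
Future KL credit appears in the on-policy gradient of a KL-regularized objective
\citep{yao2026}. The closest work is \citet{bai2026}, whose off-policy analysis
of the full tail builds on path consistency \citep{nachum2017}. We adopt their
update, their model of behavior mixtures, and their backward-induction argument
for uniqueness. \citet{cao2026} characterize the response-level weights and
baselines that keep the optimal policy stationary. Truncated credit generally
moves the stationary policy of each round, so we study the limit of repeated
rounds instead. \citet{song2026} and \citet{zhang2026} fit token-level
mirror-descent targets anchored at the sampler. In our notation those targets
have no future credit and a reference equal to the behavior policy.
\citet{huang2026} study how reference resets preserve coverage.

\paragraph{Multi-step credit and renewal sequences.}
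Two special cases of our relay have unregularized precedents. With a fixed
behavior policy, Peng's Q($\lambda$) evaluates a stepwise mixture of the learner
and behavior policies \citep{kozuno2021}. A $\kappa$-greedy policy optimizes over
a geometric lookahead \citep{efroni2018}. For temporal-difference learning,
\citet{daley2024} show that nonincreasing weights correspond to convex
combinations of $n$-step returns, and that negative coefficients can cause
divergence. Finite windows are safe in that setting. The criterion differs here
because the costs being weighted are themselves outputs of the update. Our two
remedies adapt familiar devices: state-dependent trace decay \citep{sutton2018}
and truncation of value estimates to their known range \citep{jin2020}. Renewal
sequences are classical \citep{feller1968,kingman1972}.

\section{Setup and Credit Kernels}
\label{sec:setup}

A \emph{task} is a finite tree of responses with reward $R\in\{0,1\}$ and at
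least one correct response. We consider one prompt, since tabular logits
decouple prompts. A token is \emph{forced} if it is the only one allowed at its
history. Forced tokens pad all responses to length $T$. The \emph{height} of a
history is its number of remaining tokens. Policies give positive probability to
every allowed token, and $J(\pi)=\Pr_\pi(R=1)$.

A history is \emph{live} if it has a correct completion. At a live history $h$,
token $a$ is live if $ha$ is live, and \emph{fatal} otherwise. Let $\alpha_0>0$
be the minimum, over live histories, of the probability that the initial policy
$\pi_0$ chooses a live token.

A round fixes a reference $\pi$, a coefficient $\beta>0$, and a finite mixture of
behavior \emph{versions} $q_v$. One version is drawn for each response and
generates all of its tokens. For a learner $\pi'$, let
$\ell_i=\ell(h_i,a_i)=\log[\pi'(a_i\mid h_i)/\pi(a_i\mid h_i)]$, where $h_i$ is
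the history before token $a_i$. A \emph{credit kernel} is a sequence
$c_1,c_2,\ldots\in[0,1]$, with the convention $c_0=1$. It defines the corrected
return and the expected update
\begin{align}
 G_i&=R-\beta\sum_{j>i}c_{j-i}\,\ell_j,\label{eq:return}\\
 M(\pi')&=\E\sum_{i=1}^T\frac{\pi'(a_i\mid h_i)}{q_v(a_i\mid h_i)}
 \bigl(G_i-\beta\ell_i-b(h_i)\bigr)\nabla\log\pi'(a_i\mid h_i).
 \label{eq:field}
\end{align}
Here $b$ is any baseline, and the gradient is in independent logits at each
history. The \emph{full tail} is $c\equiv1$. The \emph{window} of length $H$ is
$c_j=\one\{j<H\}$. The window of length one is \emph{local credit}, $c\equiv0$.

The field has exactly one stationary policy $\pi^+$, which we call the output of
the round (Lemma~\ref{lem:output}). Let $\omega(v\mid h)$ be the posterior
probability of version $v$ at $h$. The output is computed backward from
\begin{equation}
\begin{gathered}
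 Q(h,a)=\sum_v\omega(v\mid h)\,\E_{q_v}[G_i\mid h_i=h,\ a_i=a],\\
 X(h)=\beta\log\sum_a\pi(a\mid h)e^{Q(h,a)/\beta},\qquad
 \beta\ell(h,a)=Q(h,a)-X(h).
\end{gathered}
\label{eq:output}
\end{equation}
We also write $Q(ha)$ for $Q(h,a)$. Round $k=0,1,\ldots$ has reference $\pi_k$,
output $\pi_{k+1}$, and values $Q^k,X^k$.

A \emph{schedule} specifies the mixture in each round. It is \emph{covering} if
some $\eta>0$ satisfies $q_v(a\mid h)\ge\eta$ for all rounds, versions, and
allowed tokens. It has \emph{lag at most $D$} if every version in round $k$ is a
checkpoint $\pi_j$ with $k-D\le j\le k$. A kernel is \emph{safe} for a class of
schedules if $J(\pi_k)\to1$ for every task, initial policy, coefficient $\beta$,
and schedule in the class.

\paragraph{Renewal sequences.}
Every kernel determines real numbers $f_1,f_2,\ldots$ through
\begin{equation}
 c_n=\sum_{j=1}^n f_j\,c_{n-j},\qquad n\ge1.
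 \label{eq:renewal}
\end{equation}
The kernel is a \emph{renewal sequence} if all $f_j\ge0$. In that case
$f_j\le c_j\le1$, and $\sum_jf_jz^j=1-(\sum_{n\ge0}c_nz^n)^{-1}<1$ for $0<z<1$.
Hence $\sum_jf_j\le1$, and $f$ is the law of a waiting time that may be infinite.

The kernels $c_j=\lambda^j$ are renewal sequences, with $f_1=\lambda$ and all
other $f_j=0$. By \citet{kaluza1928}, so is every positive sequence with
$c_n^2\le c_{n-1}c_{n+1}$ for all $n\ge1$, such as $c_j=1/(1+j)$. In a renewal
sequence, $f_m>0$ implies $c_{nm}\ge f_m^n>0$ for every $n$. Therefore
\emph{local credit is the only renewal kernel with finite support}.

\section{Algorithm}
\label{sec:algorithm}

We study two replacements for the corrected return in
Equation~\eqref{eq:return}. The importance ratio and the rest of
Equation~\eqref{eq:field} are unchanged, and neither rule needs a critic.

\textbf{Gated credit.} Before each round, choose any gate $\lambda(h)\in[0,1]$
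at each history. It may depend on the prefix, the reference, and the behavior
policy. Compute in one backward pass
\begin{equation}
 G_T=R,\qquad
 G_i=(1-\lambda(h_{i+1}))\,R+\lambda(h_{i+1})\,(G_{i+1}-\beta\ell_{i+1}).
 \label{eq:gate}
\end{equation}
A constant gate gives exponential decay. Gates in $\{0,1\}$ cut the response into
segments and charge each token up to the end of its segment. This is an adaptive
horizon in which neighboring tokens share an endpoint. A sliding window gives
them different endpoints.

\textbf{Projected credit.} Keep any kernel, and project the whole corrected
return onto the range of the reward:
\begin{equation}
 G_i=\operatorname{clip}\Bigl(R-\beta\sum_{j>i}c_{j-i}\ell_j,\ 0,\ 1\Bigr).
 \label{eq:projected}
\end{equation}
With the full tail, the output is still the Gibbs policy. At that policy the
unprojected return equals a soft action value in $[0,1]$ on every response
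\citep[Appendix~E.2]{bai2026}, so the projection is inactive.

\section{Theoretical Guarantees}

We first describe one round, then classify the kernels under repeated rounds.
Unless a statement says otherwise, it uses Equation~\eqref{eq:return}.

\begin{theorem}[What truncated credit optimizes]
\label{thm:relay}
Suppose a round uses one version $q$. Let $g$ be a nonempty history of height
$n$, and let $g=g_1,g_2,\ldots,g_{n+1}$ be the histories along a continuation
from $q$. For every kernel,
\begin{equation}
 Q(g)=\sum_{j=1}^nf_j\,\E_qX(g_j)+\Bigl(1-\sum_{j=1}^nf_j\Bigr)\E_q[R\mid g].
 \label{eq:relay}
\end{equation}
For a renewal kernel, consider the following relay from a history $h$. The
learner $\pi'$ generates the first token. The gaps between its successive turns
are independent with law $f$, and $q$ generates all other tokens. Then $\pi^+$
maximizes $\E[R-\beta\sum_{\text{learner turns }i}\ell_i]$ from every $h$, and
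the maximum is $X(h)$.
\end{theorem}

The full tail has $f_1=1$, so the learner never gives up control and $q$
disappears. This recovers the tabular case of \citet[Theorem~1]{bai2026}. A
window with $H\ge2$ also has $f_1=1$, but it has $f_H=-1$. Our main result shows
that a single negative coefficient, of any size, can destroy convergence.

\begin{theorem}[Classification of safe kernels]
\label{thm:main}
Consider covering schedules.
\begin{enumerate}
\item[(a)] If all rounds use the same mixture, every kernel is safe.
\item[(b)] If each round uses one version, which may change between rounds, a
kernel is safe if and only if it is a renewal sequence.
\item[(c)] If each round may use any mixture, a kernel is safe if and only if
$c\equiv0$ or $c\equiv1$.
\end{enumerate}
For each unsafe kernel in (b) or (c), every $\beta>0$, and every
$\eps\in(0,1)$, there are a task, an initial policy, and a schedule in the
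corresponding class such that
\[
 J(\pi_0)\ge1-\eps\qquad\text{and}\qquad J(\pi_k)\to0\ \text{geometrically}.
\]
Every version in round $k$ of this schedule is within total variation $\eps$ of
$\pi_k$ at every history.
\end{theorem}

\begin{remark}[Pooling versions]
Part (c) uses the logged probabilities of the version that generated each
response. If the importance ratio instead uses the pooled probabilities
$\sum_v\omega(v\mid h)q_v(a\mid h)$, the mixture is a single behavior policy and
part (b) applies.
\end{remark}

The counterexamples in Theorem~\ref{thm:main} use a large vocabulary and an
adversarially perturbed sampler. For windows, neither is needed.

\begin{theorem}[Windows fail on the learner's own checkpoints]
\label{thm:own}
Fix a window length $H\ge2$, $\beta>0$, and $\eps\in(0,1)$. The tasks below
allow at most two tokens at each history, and each round uses a single
checkpoint of the same run as its behavior policy.
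\begin{enumerate}
\item[(a)] There are a task with $T\le5H$, an initial policy, an integer $n$, and
a schedule using only $\pi_0$ and $\pi_n$, such that
\[
 J(\pi_n)\ge1-\eps,\qquad
 \limsup_{K\to\infty}\frac1K\log J(\pi_K)\le-\frac1{5\beta}.
\]
\item[(b)] For each integer $r\ge4$, there are a task with $T=O(r)$, an initial
policy with $\log(1/\alpha_0)=O(r^3)$, and a schedule with lag at most
$D=O(r^3)$, such that $J(\pi_n)\ge1-\eps$ for some $n<D$, but
\[
 J(\pi_K)\le\eps\qquad\text{whenever }D\le K\le2^r.
\]
\end{enumerate}
The implicit constants depend only on $H$, $\beta$, and $\eps$.
\end{theorem}

\begin{theorem}[Convergence without a mismatch condition]
\label{thm:safe}
Use either (A) a renewal kernel or gated credit, with one version per round, or
(B) projected credit with any kernel and any mixtures. Then the probability of
choosing a fatal token never increases at any live history, and $J(\pi_k)\to1$
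under every covering schedule. Under every schedule with lag at most $D$, and for
every $\eps\in(0,1)$,
\[
 J(\pi_K)\ge1-\eps\qquad\text{whenever}\quad
 K\ge T\Bigl(D+\Bigl\lceil2\beta\log\frac{\Lambda}{\alpha_0\eps}\Bigr\rceil\Bigr),
\]
where $\Lambda=2T$ in case (A) and $\Lambda=2^{T+1}$ in case (B).
\end{theorem}

On the tasks of Theorem~\ref{thm:own}(b), with the same initial policy,
coefficient, and lag, these rules stay above reward $1-\eps$ after $O(r^4)$
rounds. For large $r$, the window is still below $\eps$ at round $2^r$.

The failure of windows depends on the order in which checkpoints supply data.
It cannot occur if the behavior policy is periodically reset to the reference
and frozen in between.

\begin{proposition}[Synchronized rounds]
\label{prop:sync}
Let $c$ be nonincreasing. If the only version is the reference, then
$0\le Q(g)\le X(g)\le1$ at every nonempty nonterminal history. If rounds
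$k,\ldots,k+n-1$ all use the version $\pi_k$ and $J(\pi_k)<1$, then the success
odds of $\pi_{k+n}$ are at least $1+n/(2\beta)$ times those of $\pi_k$.
\end{proposition}

Appendix~\ref{app:round} proves Theorem~\ref{thm:relay} and
Proposition~\ref{prop:sync}. Appendix~\ref{app:positive} proves the convergence
statements. Appendices~\ref{app:negative} and~\ref{app:own} construct the
counterexamples.

\section{Conclusion}

The way future KL credit is truncated decides whether off-policy proximal
training is guaranteed to converge. Under a changing behavior policy, the safe
kernels are exactly the renewal sequences, and under changing mixtures only the
two extreme kernels are safe. Sliding windows can fail even on the learner's own
checkpoints. Gates give a convergent form of adaptive horizon when each round has
one behavior policy, and projection makes every kernel safe. The counterexamples
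are worst-case constructions and do not contradict the reported benefits of
finite windows. We have not tested the two remedies empirically, and their
finite-sample behavior with shared parameters remains open.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{The Output of One Round}
\label{app:round}

We repeatedly use two properties of the soft maximum in
Equation~\eqref{eq:output}. It satisfies
$\sum_a\pi(a\mid h)Q(h,a)\le X(h)\le\max_aQ(h,a)$, and it is $1$-Lipschitz in
$Q(h,\cdot)$ for the maximum norm.

\begin{lemma}[Unique output]
\label{lem:output}
For each of the returns \eqref{eq:return}, \eqref{eq:gate}, and
\eqref{eq:projected}, the field has exactly one stationary policy, given by
Equation~\eqref{eq:output}. Fatal tokens have $Q=0$, and $Q$ and $X$ vanish at
histories that are not live.
\end{lemma}

\begin{proof}
The importance ratio replaces each version's probability of the current token by
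the learner's. The coordinate of $M$ for the logit of $(h,a)$ is therefore
\[
 d(h)\,\pi'(a\mid h)\Bigl(u(a)-\sum_{a'}\pi'(a'\mid h)u(a')\Bigr),\qquad
 u(a)=Q(h,a)-\beta\ell(h,a),
\]
where $d(h)>0$ is the probability of visiting $h$. These coordinates vanish
exactly when $u$ is constant, and normalization makes the constant $X(h)$. Since
$Q(h,\cdot)$ depends on the learner only at longer histories, backward induction
gives a unique solution. In a subtree with no correct response, the same
induction gives $Q=X=\ell=0$.
\end{proof}

\begin{lemma}[Accumulation over rounds]
\label{lem:accumulate}
Under every schedule, with $W(h,a)=\sum_{k<K}Q^k(h,a)$,
\begin{equation}
 \pi_K(a\mid h)\propto\pi_0(a\mid h)e^{W(h,a)/\beta},\qquad
 \sum_{k<K}X^k(h)=\beta\log\sum_a\pi_0(a\mid h)e^{W(h,a)/\beta}.
 \label{eq:accumulate}
\end{equation}
For the return \eqref{eq:return}, $n$ consecutive rounds with the same mixture
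have the same output as one round with coefficient $\beta/n$. The values of that
round are the averages of their values.
\end{lemma}

\begin{proof}
Sum $\beta\log(\pi_{k+1}/\pi_k)=Q^k-X^k$ over $k$ and normalize. When the mixture
is constant, $Q^k$ is the same affine function of $\log(\pi_{k+1}/\pi_k)$ in each
round. Averaging over the $n$ rounds gives Equation~\eqref{eq:output} with
coefficient $\beta/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}]
Write $y_t=\E_qQ(g_{t+1})$, $x_t=\E_qX(g_t)$, and $\rho=\E_q[R\mid g]$.
Substitute $\beta\ell=Q-X$ in the definition of $Q(g_{t+1})$ and average. For
$0\le t\le n$, this gives
\[
 \sum_{j=0}^{n-t}c_jy_{t+j}=\rho+\sum_{j=1}^{n-t}c_jx_{t+j}.
\]
From the equation for $t=0$, subtract $f_t$ times the equation for each
$t=1,\ldots,n$. By Equation~\eqref{eq:renewal}, for $i\ge1$ the coefficient of
$y_i$ becomes $c_i-\sum_{t\le i}f_tc_{i-t}=0$. The coefficient of $x_i$ becomes
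$c_i-\sum_{t<i}f_tc_{i-t}=f_i$. This proves Equation~\eqref{eq:relay}. The
calculation does not require $q$ to have full support.

For a renewal kernel, use induction on the height of $h$. After the learner
plays $a$ at $h$, its next turn comes $j$ positions later with probability $f_j$.
By induction and Equation~\eqref{eq:relay}, its best continuation value is
$Q(ha)$, and $\pi^+$ attains it. It remains to maximize
$\sum_a\pi'(a\mid h)[Q(h,a)-\beta\ell(h,a)]$. This expression equals
$X(h)-\beta\operatorname{KL}(\pi'(\cdot\mid h)\Vert\pi^+(\cdot\mid h))$.
\end{proof}

For gated credit with one version, take the conditional expectation of
Equation~\eqref{eq:gate} and use $Q(g,a)-\beta\ell(g,a)=X(g)$. The analogue of
Equation~\eqref{eq:relay} is
\begin{equation}
 Q(g)=\lambda(g)X(g)+(1-\lambda(g))\,\E_q[R\mid g].
 \label{eq:gate-relay}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sync}]
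Let $q=\pi$, and put $\Delta(h)=X(h)-\sum_a\pi(a\mid h)Q(h,a)\ge0$. For $g$ of
height $m\ge1$,
\[
 Q(g)=\E_q[R\mid g]+\sum_{j=1}^mc_j\,\E_q\Delta(g_j),\qquad
 X(g)=\E_q[R\mid g]+\sum_{j=1}^mc_{j-1}\,\E_q\Delta(g_j).
\]
The first identity is the definition of $Q$. The second follows from
$X(g)=\Delta(g)+\E_qQ(g_2)$ and also holds at the empty history $h_1$. Hence
$0\le Q(g)\le X(g)\le\max_aQ(ga)$, and induction bounds these values by one.

Write $J=J(\pi)$ and $s=1/\beta$. Since $X(h_1)\ge J$, every response $\tau$
satisfies
\[
 \beta\log\frac{\pi^+(\tau)}{\pi(\tau)}
 =R-X(h_1)-\sum_{i=2}^T\bigl(X(h_i)-Q(h_i)\bigr)\le R-J.
\]
Summing $\pi^+(\tau)e^{-sR}\le\pi(\tau)e^{-sJ}$ gives
$J(\pi^+)\ge(1-e^{-sJ})/(1-e^{-s})$. The new odds are therefore at least
\[
 \frac{e^{sJ}-1}{1-e^{-s(1-J)}}
 \ge\frac J{1-J}\Bigl(1+\frac{sJ}2\Bigr)\Bigl(1+\frac{s(1-J)}2\Bigr)
 \ge\frac J{1-J}\Bigl(1+\frac s2\Bigr).
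\]
Here we used that $(e^x-1)/x$ and $x/(1-e^{-x})$ are at least $1+x/2$ for $x>0$.
For $n$ rounds, Lemma~\ref{lem:accumulate} replaces $s$ by $n/\beta$.
\end{proof}

\section{Convergence of Safe Credit Rules}
\label{app:positive}

Let $p_k(h)$ be the probability that $\pi_k$ chooses a fatal token at a live
history $h$. Then $J(\pi_k)\ge1-T\max_hp_k(h)$. Fatal tokens have value zero, so
if every live token at $h$ has $Q^k(h,a)\ge\gamma$,
\begin{equation}
 \frac{p_{k+1}(h)}{1-p_{k+1}(h)}\le e^{-\gamma/\beta}\frac{p_k(h)}{1-p_k(h)}.
 \label{eq:odds}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
\emph{Step 1: values are nonnegative.}
In case (A), Equations~\eqref{eq:relay} and~\eqref{eq:gate-relay} are convex
combinations, so backward induction gives $0\le Q\le1$. In case (B), the
projection gives the same bounds. By Equation~\eqref{eq:odds}, $p_k(h)$ is
nonincreasing.

\emph{Step 2: lower bounds for live tokens.}
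Fix a round and a live history $g$ of height $n$. Suppose the reference and all
versions choose a fatal token with probability at most $\delta$ at $g$ and at
each live extension of $g$. We claim
\begin{equation}
 Q(g)\ge(1-\delta)^n\ \text{ in case (A)},\qquad
 Q(g)\ge1-e_n\ \text{ in case (B)},
 \label{eq:live}
\end{equation}
where $e_n=(2^{n+1}-2)\delta$. Both bounds hold for $n=0$.

In case (A), the history $g_j$ is live with probability at least
$(1-\delta)^{j-1}$. When it is live, induction gives
$X(g_j)\ge(1-\delta)^{n-j+1}$. Also $\E_q[R\mid g]\ge(1-\delta)^n$. Every term of
the convex combination is thus at least $(1-\delta)^n$.

In case (B), each version completes $g$ correctly with probability at least
$1-n\delta$. At a live history of height $j$ on such a completion, induction
gives $X\ge1-\delta-e_{j-1}$, so $\beta\ell\le\delta+e_{j-1}$. Other completions
contribute nonnegative returns. Therefore
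$Q(g)\ge1-2n\delta-\sum_{j<n}e_j=1-e_n$.

\emph{Step 3: bounded lag.}
Set $\delta=\eps/\Lambda$, so both bounds in Equation~\eqref{eq:live} are at
least $1/2$ for $n<T$. Let $K_1=D+\lceil2\beta\log(1/(\alpha_0\delta))\rceil$. We
show by induction on $n$ that $p_k(h)\le\delta$ whenever $h$ has height at most
$n$ and $k\ge nK_1$. The case $n=0$ is vacuous. Given the claim for $n$, the
hypothesis of Step~2 holds at height $n$ in every round $k\ge nK_1+D$. In those
rounds Equation~\eqref{eq:odds} applies at height $n+1$ with $\gamma=1/2$. The
odds are never above $1/\alpha_0$, so $K_1-D$ such rounds reduce them to
$\delta$. Taking $n=T$ gives $J(\pi_K)\ge1-T\delta\ge1-\eps$.

\emph{Step 4: covering schedules.}
In case (A), Step~2 applies in every round with
$1-\delta=\min\{\eta,\alpha_0\}$. Equation~\eqref{eq:odds} then gives
$p_k(h)\to0$.

In case (B), suppose $p_k\to0$ at all live histories of height at most $n$, and
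let $g$ be live with height $n$. In round $k$, complete $g$ by always choosing a
live token of smallest value. For this token at a history $h$, we have
$X(h)\ge(1-p_k(h))Q(h,a)$, so $\beta\ell\le p_k(h)$. For large $k$, the projected
return on this completion is at least $1/2$. Every version generates it with
probability at least $\eta^T$. Hence $Q^k(g)\ge\eta^T/2$ for large $k$, and
$p_k\to0$ at height $n+1$.
\end{proof}

\begin{proof}[Proof of the sufficiency statements in Theorem~\ref{thm:main}]
For (a), let $\pi_{\min}$ be the smallest token probability of $\pi_0$. The costs
telescope across rounds, and $\log(\pi_K/\pi_0)\le\log(1/\pi_{\min})$ at each
token. Every live token therefore satisfies
\[
 \sum_{k<K}Q^k(h,a)\ge K\eta^T-\beta T\log(1/\pi_{\min})\longrightarrow\infty,
\]
and Equation~\eqref{eq:accumulate} gives $p_K(h)\to0$. Part (b) follows from
Theorem~\ref{thm:safe}.

For (c), if $c\equiv0$, live tokens have $Q\ge\eta^T$ and
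Equation~\eqref{eq:odds} applies. If $c\equiv1$, then
$\pi_{k+1}(\tau)\propto\pi_k(\tau)e^{R(\tau)/\beta}$ for every mixture
\citep[Theorem~1]{bai2026}. Each round multiplies the success odds by
$e^{1/\beta}$.
\end{proof}

\section{Collapse for Every Unsafe Kernel}
\label{app:negative}

\subsection{A Subtree Whose Value the Sampler Controls}

A \emph{switch} of length $L$ is a chain of $L$ histories, each allowing the
tokens \emph{go} and \emph{stop}. Stopping gives reward zero, and going $L$ times
gives reward one. Fix $0<\eta<\eps\le1/2$. A version \emph{opens} the switch if it
stops with probability $\eta$ at each history. It \emph{closes} the switch if it
stops with probability $\eps$. For $s\ge0$, define
\[
 Y_{v,s}=\E_{q_v}\Bigl[R-\beta\sum_{j=1}^Lc_{s+j}\ell_{(j)}\Bigm|
 \text{the switch is entered}\Bigr],
\]
where $\ell_{(j)}$ is the cost of the $j$th token after entry. This is the
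contribution of the switch to the return of a token $s$ positions before the
entering token.

\begin{lemma}[Switch]
\label{lem:switch}
Let $c\not\equiv1$ and $\delta>0$. There are $L$ and $\Gamma\in[0,\delta]$,
depending only on $c,\eps,\delta$, with the following property. Suppose every
version opens or closes the switch, and the reference stops with probability at
most $p\le\eta$ at each of its histories. Let $\bar\omega$ bound the posterior
probability of the opening versions at those histories. Then:
\begin{enumerate}
\item[(i)] every go token has value at least $(1-\eps)^L$;
\item[(ii)] $1-L\eta\le Y_{v,s}\le1$ if $v$ opens the switch, and
$0\le Y_{v,s}\le\delta+L\bar\omega$ if $v$ closes it;
\item[(iii)] if all versions close it, then $\Gamma-L^2p\le Y_{v,0}\le\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_n$ be the value of the go token after which $n$ switch tokens remain, so
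$z_0=1$. At the history of this token, a version with stop probability $u$ has
$-\beta\E\ell=A_n^u:=X-(1-u)z_n$. If $z_n\ge0$, then $(1-p)z_n\le X\le z_n$, and
\begin{equation}
 0\le(u-p)z_n\le A_n^u\le uz_n.
 \label{eq:switch-step}
\end{equation}
With $n$ tokens remaining, the expected corrected return of this version at
offset $s$ is
\[
 y^u_{n,s}=(1-u)^n+\sum_{j=1}^nc_{s+j}(1-u)^{j-1}A^u_{n-j}.
\]
Thus $Y_{v,s}=y^u_{L,s}$, and $z_n$ is a posterior average of $y^\eta_{n,0}$ and
$y^\eps_{n,0}$. Induction with Equation~\eqref{eq:switch-step} gives
$(1-u)^n\le y^u_{n,s}\le1$. This proves (i) and all bounds in (ii) except the
last.

Define $\Gamma_0=1$ and
$\Gamma_n=(1-\eps)^n+\sum_{j=1}^nc_j\eps(1-\eps)^{j-1}\Gamma_{n-j}$. These numbers
lie in $[0,1]$. Since $c\not\equiv1$, we have
$\kappa=\sum_{j\ge1}c_j\eps(1-\eps)^{j-1}<1$. Taking upper limits in the
recursion gives $\limsup\Gamma_n\le\kappa\limsup\Gamma_n$, so $\Gamma_n\to0$.
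Choose $L$ such that
\[
 (1-\eps)^L+\sum_{j=1}^L\eps(1-\eps)^{j-1}\Gamma_{L-j}\le\delta,
\]
and set $\Gamma=\Gamma_L$. From $z_n\le y^\eps_{n,0}+\bar\omega$, induction gives
$z_n\le\Gamma_n+n\bar\omega$. Hence $y^\eps_{L,s}\le\delta+L\bar\omega$.

If all versions close the switch, then $z_n=y^\eps_{n,0}$ and
$\eps z_n-p\le A^\eps_n\le\eps z_n$. Induction gives
$\Gamma_n-nLp\le y^\eps_{n,0}\le\Gamma_n$, proving (iii).
\end{proof}

\subsection{Necessity in Theorem~\ref{thm:main}}

We construct schedules with total variation at most $2\eps$ for any
$\eps\le1/2$, which suffices. Every kernel in question has $c\not\equiv1$. The
parameters are chosen in this order: $N\ge1/\eps$ large, $\delta$ small, $L$ from
Lemma~\ref{lem:switch}, and $\eta$ small.

\paragraph{Step 1: the task.}
The first token is \emph{quit}, which gives reward zero, or \emph{attempt}. An
attempt is followed by $m$ selection tokens and then by a switch. Different
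selections lead to different switches. For part (b), let $m$ be the first index
with $f_m<0$, and allow $N$ tokens at each selection position. For part (c),
choose $m\ge1$ with $c_m>0$, force the first $m-1$ selection tokens, and allow
$N$ tokens at the last.

The initial policy quits with probability $\eta$, selects uniformly, and stops
with probability $\eta$. Thus $J(\pi_0)=(1-\eta)^{L+1}\ge1-\eps$ for small
$\eta$. All versions will open or close each switch. By
Lemma~\ref{lem:switch}(i), Equation~\eqref{eq:odds}, and induction, the stop
probabilities of $\pi_k$ are at most
\[
 \bar p_k=\min\bigl\{\eta,\ 2\eta\,e^{-k(1-\eps)^L/\beta}\bigr\}.
\]
The lemma therefore applies in every round. We require $\delta+L\eta\le1$ and
$\sum_kL^2\bar p_k\le1$.

\paragraph{Step 2: reduction to an ideal round.}
On the first $m+1$ tokens, we specify \emph{ideal} versions within total
variation $\eps$ of $\pi_k$. They equal $\pi_k$ wherever we do not say otherwise.
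The actual versions mix each of these token distributions with the uniform
distribution, with weight $\eta$ on the latter. The schedule is then covering and
within total variation $2\eps$ of $\pi_k$, including inside the switches.

The \emph{ideal round} solves Equation~\eqref{eq:output} with reference $\pi_k$
and the ideal versions, replacing $Y_{v,s}$ by one if $v$ opens the switch and by
zero otherwise. In both constructions, the posterior $\omega(\cdot\mid h)$ equals
the prior at every history before the switches. The values of the first $m+1$
tokens are computed from the numbers $Y_{v,s}\in[0,1]$ by $m+1$ levels of
averages and soft maxima, and are at most $3^m$ in absolute value. By
Lemma~\ref{lem:switch}(ii), the actual and ideal values of \emph{attempt} differ
by at most
\begin{equation}
 C_m(\delta+L\eta+L\bar\omega).
 \label{eq:ideal}
\end{equation}
Here $C_m$ depends only on $m$, and $\bar\omega$ is maximized over the switches
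that some version closes.

We show that the ideal value is at most $-\gamma$ in every round, for a
$\gamma>0$ independent of $\delta,L,\eta$. We also show that $\bar\omega\to0$ as
$\eta\to0$, uniformly over rounds. The quantity \eqref{eq:ideal} can then be made
at most $\gamma/2$. Since \emph{quit} has value zero, this gives
$J(\pi_k)\le\pi_k(\text{attempt})\le\eta^{-1}e^{-k\gamma/(2\beta)}$, as required.

\paragraph{Step 3: one version isolates the negative coefficient.}
For part (b), let $g_1$ be the history after \emph{attempt}. For
$j=1,\ldots,m$, let $a_j$ be a least likely token of $\pi_k$ at $g_j$, and put
$g_{j+1}=g_ja_j$ and $r_j=\pi_k(a_j\mid g_j)\le1/N$. At $g_j$ with $j<m$, the
ideal version chooses $a_j$ with probability $\eps$ and otherwise samples from
$\pi_k$. At $g_m$, it samples from $\pi_k$ conditioned on avoiding $a_m$. It opens
the switch at $g_{m+1}$ and closes all others. Thus $\bar\omega=0$.

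In the ideal round, only $g_{m+1}$ is rewarded, and the version never reaches it.
All values off the chosen path vanish. For $1\le j\le m$,
Equations~\eqref{eq:relay} and~\eqref{eq:output} become
\[
 Q(g_j)=\sum_{t=j}^mf_{t-j+1}\Pr\nolimits_q(g_t\mid g_j)\,X(g_t),\qquad
 X(g_j)=\beta\log\bigl(1+r_j(e^{Q(g_{j+1})/\beta}-1)\bigr),
\]
with $Q(g_{m+1})=1$. Put $x=X(g_m)\in[r_m,1]$ and $\vartheta=me^{m/\beta}/N$, and
take $N$ large enough that $\vartheta\le1$.

We claim $0\le X(g_j)\le\vartheta x$ for $j<m$. The formula for $Q(g_{j+1})$
involves only $f_1,\ldots,f_{m-1}$, which lie in $[0,1]$. Backward induction
therefore gives $0\le Q(g_{j+1})\le mx$, and then
$0\le X(g_j)\le r_jQ(g_{j+1})e^{m/\beta}\le\vartheta x$. Since
$\Pr_q(g_m\mid g_1)\ge\eps^{m-1}$, for large $N$ we obtain
\[
 Q(g_1)\le m\vartheta x-|f_m|\eps^{m-1}x\le-\tfrac12|f_m|\eps^{m-1}r_m.
\]

It remains to bound $r_m$ below along the actual run. Fix a history at the last
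selection position. By Lemma~\ref{lem:switch}, the value accumulated by its token
$a$ over $k$ rounds has the form $W_a=k\Gamma+I_a-E_a$. Here $I_a$ increases by a
number in $[0,1]$ whenever the switch after $a$ is opened, and is otherwise
constant. The term $E_a$ collects the deviations in the other rounds, and
$0\le E_a\le\sum_kL^2\bar p_k\le1$.

A switch is opened only when its $W_a$ is minimal at that history. At such a time
$I_a\le I_{a'}+1$ for all $a'$. Hence $I_a\le I_{a'}+2$ and $W_a\le W_{a'}+3$ at
all times. Equation~\eqref{eq:accumulate} gives $r_m\ge e^{-3/\beta}/N$. Part (b)
follows with $\gamma=|f_m|\eps^{m-1}e^{-3/\beta}/(2N)$.

\paragraph{Step 4: two versions defeat every intermediate kernel.}
For part (c), let $g$ be the history at the last selection position, and let $a$
be a least likely token of $\pi_k$ there. Use two equally likely versions.
Ideal version~1 chooses $a$ with probability $\eps$ and otherwise samples from
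$\pi_k$. It closes every switch. Ideal version~2 samples from $\pi_k$ conditioned
on avoiding $a$. It opens the switch after $a$ and closes the others.

The actual versions choose $a$ with probabilities at least $\eps/2$ and at most
$\eta$, respectively. Therefore $\bar\omega\le2\eta/[\eps(1-\eps)^L]$, which tends
to zero with $\eta$.

In the ideal round, $Q(g,a)=1/2$ and all other tokens at $g$ have value zero.
Thus $X(g)\le e^{1/\beta}/N$, while the sampled token has expected value at least
$\eps/4$. Neither version reaches a switch that it opens, so the expected reward
is zero. The value of \emph{attempt} is at most $c_m(e^{1/\beta}/N-\eps/4)$. For
$N\ge8e^{1/\beta}/\eps$, part (c) follows with $\gamma=c_m\eps/8$. \qed

\section{Failure on the Learner's Own Checkpoints}
\label{app:own}

This appendix proves Theorem~\ref{thm:own}. Under a window, a history at which
the learner and a stale checkpoint disagree subtracts the value of one subtree
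from that of another. We compose these subtractions to produce negative values
and then to amplify them.

\paragraph{Step 1: building blocks.}
Fix $\delta\in(0,1/2)$ and an integer $n$, and put $s=n/\beta$. We build subtrees,
called \emph{nodes}. The basic nodes are the leaves $\mathsf0$ and $\mathsf1$,
named by their rewards, and the \emph{probe} $P$. The probe has one forced token
followed by a choice between a correct and an incorrect answer. The initial
policy answers correctly with probability $\delta$.

A \emph{binary node} starts with a choice between two tokens. Each is followed by
$H-2$ forced tokens and then by a child node. One child is the \emph{default}.
The other is the \emph{alternative}, to which $\pi_0$ gives odds $e^{-o/\beta}$.
There are three types:
\begin{center}
\begin{tabular}{llll}
\toprule
Node & Default & Alternative & Offset $o$\\
\midrule
$\timer(j)$, $j\ge2$ & $\mathsf0$ & $\mathsf1$ & $jn$\\
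difference $A\ominus A'$ & a failing node $A'$ & a node $A\ne\mathsf1$ & $2\delta n$\\
$\fork(A)$ & a failing node $A$ & $P$ & $\delta n/2$\\
\bottomrule
\end{tabular}
\end{center}
The \emph{failing} nodes are $\mathsf0$, the timers, and the differences.
Following defaults from a binary node passes through failing nodes and ends at
$\mathsf0$. Each occurrence of a node is a separate copy. Copies have equal
values in every round, because the values and checkpoints within a subtree
depend only on that subtree and its initial policy.

The first token of the task either quits, with reward zero and initial
probability $\eps/2$, or leads through $H-2$ forced tokens to a \emph{top} node.
The top node is always a fork. If paths contain at most $d$ binary nodes, then
$T\le(d+1)H$.

Let $U(A)$ be the value of the parent's choice token that leads to $A$, and let
$V(A)$ be the behavior policy's success probability from $A$. The window of that
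token contains the first choice of a binary child and no later choice. It does
not contain the answer of a probe. Hence $U=V$ for basic nodes, while a binary
node satisfies
\begin{equation}
 U(A)=V(A)+X(A)-\E_qU(\text{child of }A),
 \label{eq:node}
\end{equation}
where $X(A)$ is the soft maximum at its first history. In particular,
$|U|\le3^{d'}$ at a node with $d'$ binary levels.

\paragraph{Step 2: two checkpoints.}
Use $\pi_0$ as the behavior policy in rounds $0,\ldots,n-1$, and assume
$e^{\delta s}\ge3d$. Put $E(A)=\exp(\sum_{k<n}U^k(A)/\beta)$. Then
$E(\mathsf0)=1$, $E(\mathsf1)=e^s$, and $E(P)=e^{\delta s}$. By
Lemma~\ref{lem:accumulate}, these rounds form one synchronized round. Applying
Proposition~\ref{prop:sync} along the forced tokens and at the choice gives, for
a binary node,
\[
 1\le E(A)\le E(\text{default})+e^{-o/\beta}E(\text{alternative}).
\]
By induction, $E\le1+3d'e^{-\delta s}\le2$ at a failing node with $d'$ binary
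levels, and $E\le3e^{\delta s}$ at every node other than $\mathsf1$.

The odds of the alternative under $\pi_n$ are
$e^{-o/\beta}E(\text{alternative})/E(\text{default})$. They are at most
$3e^{-\delta s}$ at timers and differences, and at least $e^{\delta s/2}/2$ at
forks. The odds of a correct answer at a probe have been multiplied by $e^s$.
With $\zeta=3e^{-\delta s/2}/\delta$, each of the following choices therefore has
probability at least $1-\zeta$:
\begin{itemize}
\item $\pi_0$ chooses the default at a binary node;
\item $\pi_n$ chooses the default at a timer or difference;
\item $\pi_n$ chooses the probe at a fork, and the correct answer at a probe.
\end{itemize}
The probability of quitting has not increased, since $E(\text{top})\ge1$. Thus
$J(\pi_n)\ge1-\eps$ once $\zeta\le\eps/4$, which we require below.

Call a round \emph{old} if it uses $\pi_0$ and \emph{new} if it uses $\pi_n$. By
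Equation~\eqref{eq:node}, up to an error of at most $\xi=2\cdot3^d\zeta$, a
binary node satisfies in these rounds
\begin{equation}
 U(A)=\begin{cases}
 X(A),&\text{for a fork in a new round},\\
 X(A)-U(\text{default}),&\text{otherwise}.
 \end{cases}
 \label{eq:calculus}
\end{equation}
In the first case, the probe contributes equally to $V(A)$ and to $\E_qU$, so its
contribution cancels. In the second case, $V(A)\le d\zeta$.

\paragraph{Step 3: permanent collapse.}
For part (a), define
\[
 Z=P\ominus\mathsf0,\qquad A_1=\timer(2)\ominus Z,\qquad A_2=A_1\ominus Z,
 \qquad\text{top}=\fork(A_2).
\]
Here $d=4$. Let $\delta$ be a small absolute constant, and take $n$ large enough
that Step~2 applies with $\xi\le\delta$. From round $n$ onward, repeat a period
of three old rounds and one new round. We claim that, in all sufficiently late
rounds, the values are within $O(\delta)$ of the following:
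\begin{center}
\begin{tabular}{lrrrrrr}
\toprule
 & $P$ & $\timer(2)$ & $Z$ & $A_1$ & $A_2$ & top\\
\midrule
Old round & $0$ & $1$ & $0$ & $1$ & $1$ & $0$\\
New round & $1$ & $1$ & $1$ & $0$ & $-1$ & $-1$\\
Sum over a period & $1$ & $4$ & $1$ & $3$ & $2$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}
The claim holds for $P$ by Step~2. The leaves have period sums $0$ and $4$. At
each binary node, the period sums of the two children differ by at least
$1-O(\delta)$. By Equation~\eqref{eq:accumulate}, $\pi_k$ concentrates on the
child with the larger sum. Values are bounded, so the difference between $X^k$
and that child's value tends to zero. This child is the alternative at the timer
and the three differences, and it is $A_2$ at the fork.
Equation~\eqref{eq:calculus} now gives the columns from left to right.

For small $\delta$, each late period lowers the log odds of not quitting by at
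least $4/(5\beta)$. A period has four rounds, which proves part (a).

\paragraph{Step 4: cumulative values under bounded lag.}
For part (b), set $B=6r+6$, $d=9r+4$, and $\delta=1/(400B)$. Choose $n\ge2$ large
enough that Step~2 applies and
\[
 B\xi\le\delta,\qquad s\ge\max\{1/\delta,\ \log(2/\eps)\}.
\]
These conditions can be met with $n=O(r^2)$. Divide the first $D=nB$ rounds into
blocks $0,\ldots,B-1$ of $n$ rounds. Even blocks are old and odd blocks are new.
Every later round uses its own reference as the behavior policy. The lag is at
most $D=O(r^3)$.

For integers $0\le t\le B$, let $S_t(A)=n^{-1}\sum_{k<nt}U^k(A)$. By
Equation~\eqref{eq:accumulate}, $n^{-1}\sum_{k<nt}X^k(A)$ is within
$(\log2)/s\le\delta$ of $\max\{S_t(\text{default}),S_t(\text{alternative})-o/n\}$.
Write $x=y\pm z$ for $|x-y|\le z$. Summing Equation~\eqref{eq:calculus} gives
\begin{align}
 S_t(\timer(j))&=(t-j)_+\pm2\delta,\notag\\
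 S_t(A\ominus A')&=(S_t(A)-S_t(A'))_+\pm4\delta,\label{eq:cumulative}\\
 S_t(\fork(A))&=\max\{S_t(A),S_t(P)\}
 -\sum_{i<t,\ i\text{ even}}\bigl(S_{i+1}(A)-S_i(A)\bigr)\pm3\delta.\notag
\end{align}
Also $0\le S_t(P)\le B$.

\paragraph{Step 5: doubling.}
Call a failing node $\sigma$ a \emph{$j$-step of size $M$} if
\[
 S_t(\sigma)=M\one\{t>j\}\pm(20\delta M-12\delta)\qquad(0\le t\le B).
\]
For $3\le j\le B$, the node $\timer(j)\ominus\timer(j+1)$ is a $j$-step of size
one with two binary levels.

Suppose $j_0\le B-6$ is odd and we have $j$-steps $\sigma_j$ of size $M\ge1$ for
all $j_0\le j\le B$. Define
\[
 A=\sigma_{j_0}\ominus(\sigma_{j_0+1}\ominus(\sigma_{j_0+2}\ominus
 (\sigma_{j_0+3}\ominus(\sigma_{j_0+4}\ominus\sigma_{j_0+5})))),\qquad F=\fork(A).
\]
By Equation~\eqref{eq:cumulative},
$S_t(A)=M\one\{t\in\{j_0+1,j_0+3,j_0+5\}\}\pm120\delta M$. Each of these three
pulses rises in an odd block and falls in an even block. There are $B/2$ even
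blocks, so
\[
 S_t(F)\ge3M-120\delta MB-3\delta\ge2M\qquad(j_0+6\le t\le B).
\]
For $j_0+6\le j\le B$, put
$\sigma_j'=F\ominus((F\ominus\sigma_j)\ominus\sigma_j)$. Since the two copies of
$F$ have equal values,
\[
 S_t(\sigma'_j)=\varphi(S_t(F),S_t(\sigma_j))\pm12\delta,\qquad
 \varphi(x,y)=\bigl(x-((x-y)_+-y)_+\bigr)_+.
\]
The function $\varphi$ is $2$-Lipschitz in $y$. It satisfies $\varphi(x,0)=0$ for
every $x$, and $\varphi(x,M)=2M$ for $x\ge2M$. Therefore $S_t(\sigma'_j)$ equals
$2M\one\{t>j\}$ with error at most
$2(20\delta M-12\delta)+12\delta=40\delta M-12\delta$. Thus $\sigma'_j$ is a
$j$-step of size $2M$. The construction adds nine binary levels and increases
$j_0$ by six.

\paragraph{Step 6: exponential delay.}
After $r$ doublings, $M=2^r$ and $j_0=6r+3=B-3$. Let
$A=\sigma_{j_0+1}\ominus\sigma_{j_0+2}$, and take $\fork(A)$ as the top node. It
has $9r+4=d$ binary levels. Now $S_t(A)=M\one\{t=j_0+2\}\pm40\delta M$, and this
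pulse rises in an even block and falls in an odd one. Hence
\[
 S_B(\text{top})\le\max\{40\delta M,B\}-M+40\delta MB+3\delta\le B+1-0.8M.
\]
By Proposition~\ref{prop:sync}, each round from $D$ onward adds at most one to
the accumulated value of the top node. For $D\le K\le2^r$, we have
$K\le nM/2$, and the log odds of not quitting under $\pi_K$ are at most
\[
 \log\frac2\eps+\frac{n(B+1-0.8M)+K-D}\beta\le s\,(2-0.3M)\le-s.
\]
It follows that $J(\pi_K)\le e^{-s}\le\eps$. Finally, $T\le(9r+5)H$, and every
initial token probability is at least
$\min\{\delta,\ \eps/2,\ e^{-(B+1)s}/2\}$. Thus $\log(1/\alpha_0)=O(r^3)$, which
completes part (b). \qed

\end{document}
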